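# Lipschitz Reinforcement Learning under Weak Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz bandits, an adversary who commits to its attack before seeing the arm does far less harm than one who sees it. We show that much of this protection disappears in episodic reinforcement learning. We first give efficient algorithms that need no knowledge of the corruption budget $C$, attain the optimal uncorrupted rate, and have a corruption term that depends only on the state space. With $S$ states, $A$ actions and $T$ episodes, the regret is $\tilde O(\sqrt{SAT}+SC)$. Our main results show that this dependence on the state space is unavoidable for rate-optimal algorithms, even if the adversary commits before each episode. In finite problems, the factor $S$ cannot be improved. In deterministic systems with a Lipschitz optimal $Q$-function, state dimension $d_x\ge2$ and action dimension $d_a$, the optimal rate survives exactly up to $C=T^{(d_a-1)/(d_x+d_a)+o(1)}$. An adversary who watches the trajectory has the same threshold. In stochastic systems we locate the threshold within a factor $T^{2/(d_x+d_a+2)}$.

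## 1 Introduction

Bandits with adversarial corruptions model feedback that is stochastic except for a limited amount of tampering [14, 9]. Kang, Hsieh and Lee [12] brought this model to metric spaces and studied two adversaries. The strong one sees the current arm, and in dimension $d$ it forces an extra regret of order $C^{\frac1{d+1}}T^{\frac d{d+1}}$. The weak one does not see the arm, and their lower bound for it is only $\Omega(C)$. Randomization accounts for the difference: EXP3 on a uniform mesh has regret $\tilde O(T^{\frac{d+1}{d+2}}+C)$ against the weak adversary.

This paper asks whether randomization gives the same protection in reinforcement learning (RL). The question matters most in metric spaces, where the number of cells in a discretization grows polynomially in $T$. Any factor of the state count in front of $C$ therefore changes the exponent of the regret. So can a "burn-in" term such as $S^2A$, which tabular analyses treat as lower order.

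Kang et al. also observed that, in a bandit, moving the arm slightly is just another reward attack. In RL a displaced state changes the rest of the trajectory, and this turns out to be a much stronger tool.

**Table 1.** Results for the weak adversary, with $d=d_x+d_a$. Logarithms and horizon factors are omitted.

| Setting | Regret bound ($C$ unknown) | Lower bound ($C$ known) |
|---|---|---|
| Finite, previous work [19] | $\sqrt{SAT}+S^2A+SAC$ | |
| Finite | $\sqrt{SAT}+SC$ | $S$ cannot be replaced by $S^{1-\eta}$ |
| Metric, deterministic | $T^{\frac{d-1}{d}}+C^{\frac1{d_x+1}}T^{\frac{d_x}{d_x+1}}$ | the threshold $C=T^{\frac{d_a-1}{d}}$ is optimal |
| Metric, stochastic | $T^{\frac{d+1}{d+2}}+C^{\frac1{d_x+1}}T^{\frac{d_x}{d_x+1}}$ | the optimal rate is lost beyond $C=T^{\frac{d_a+3}{d+2}}$ |

We make three contributions.

1. For an adversary who sees the state but not the action, we determine the minimax regret with a known budget.
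2. For the weak adversary, we attain the same bounds without knowing the budget.
3. We prove that the weak adversary can destroy the optimal rate with almost as small a budget as the first adversary. For example, with two actions, corrupting $\mathrm{polylog}(S)$ episodes at random times forces linear regret for $S\,\mathrm{polylog}(S)$ episodes. In an $S$-armed bandit, the same effect requires corrupting a constant fraction of all rounds.

## 2 Related Work

**RL in Metric Spaces.** When the optimal $Q$-function is Lipschitz, $Q$-learning with discretization has regret $\tilde O(T^{\frac{d+1}{d+2}})$ [17, 18], and zooming refinements are known [4]. For deterministic systems, rates of order $T^{\frac{d-1}{d}}$ appear in [21]. These works do not consider corruption.

**Corruption-Robust RL.** Following [15, 6], Wei, Dann and Zimmert [19] obtained the tabular bound in Table 1. Jin et al. [11] also allow adversarial losses, with larger powers of $S$. The lower bounds of [20, 22] multiply $C$ by the problem size, but their adversaries react to the agent's actions. For linear bandits in dimension $d$, the weak and strong adversaries cost $\sqrt d\,C$ and $dC$ respectively [13]. Without corruption, burn-in terms can be removed entirely [23]. Corollary 5.5 shows that this is incompatible with a corruption term $S^{1-\eta}C$.

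**Borrowed Techniques.** Algorithm 1 is V-learning [10] in its stage-based form [24, 16], with the enlarged confidence radius used in [12]. Algorithm 3 adapts the layer sampling of [14, 12] and the comparison test of [19], so that it selects a resolution as well as a budget. The lower bounds combine a standard combination lock with the birthday phenomenon from uniformity testing [8].

## 3 Preliminaries

The state space $\mathcal X$ and action space $\mathcal A$ are compact metric spaces of diameter at most 1, with both metrics written $D$. An episode has $H$ steps and starts at a fixed state $x_1$. At step $h$, the pair $(x,a)$ yields a reward and a next state $(r,x')\sim P_h(x,a)$, with $r\in[0,1]$. The system is *deterministic* if every $P_h(x,a)$ is a point mass. Write $Q_h^*,V_h^*$ for the optimal value functions. We assume
$$|Q_h^*(x,a)-Q_h^*(x',a')|\le D(x,x')+D(a,a'),$$
so $V_h^*$ is also 1-Lipschitz.

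In episode $t$ the adversary replaces $P_h$ by $P_{t,h}$. The size of the attack at a pair is the Wasserstein distance
$$c_{t,h}(x,a)=W_1\big(P_{t,h}(x,a),P_h(x,a)\big)\le2,$$
where moving an outcome costs the change in reward plus the distance between next states. The adversary knows the system, the algorithm and the past, but not the agent's fresh randomness.

- A **state-aware** adversary chooses $P_{t,h}$ after seeing $x_{t,h}$ and before seeing $a_{t,h}$. It pays $C=\sum_{t,h}\sup_a c_{t,h}(x_{t,h},a)$.
- A **weak** adversary chooses all of $P_{t,1},\dots,P_{t,H}$ before the episode. It pays $C=\sum_{t,h}\sup_{x,a}c_{t,h}(x,a)$. It is **oblivious** if it also ignores the past.

With $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$, the regret is
$$Regret_T=\sum_{t\le T}\sum_{h\le H}\Delta_h(x_{t,h},a_{t,h}).$$
For $H=1$ this is the regret of [12]. Its expectation is within $\mathbb E C$ of $TV_1^*(x_1)$ minus the expected reward collected.

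Let $N(\epsilon)$ and $K(\epsilon)$ be the smallest numbers of cells of diameter at most $\epsilon$ that partition $\mathcal X$ and $\mathcal A$. We use two examples.

- A *finite* problem has the discrete metrics, so $N\le S$ and $K\le A$. The Lipschitz condition holds after dividing rewards by $H$.
- A problem *on cubes* has $\mathcal X=[0,1]^{d_x}$ and $\mathcal A=[0,1]^{d_a}$ with the sup norm, where $d_x,d_a\ge1$ and $d=d_x+d_a$.

We write $\epsilon_l=2^{-l}$, and $\iota$ for a large constant times $\ln(2KHT/\delta)$. The symbols $\lesssim$ and $\tilde O$ hide polynomials in $H$ and $\iota$. On cubes, $H$ and $d$ are constants, and these polynomials may depend on them.

## 4 Warm-up: Robust Lipschitz RL with Known Budgets

We begin with the state-aware adversary and a known budget. Both algorithms below keep an optimistic value $v$ for each step $h$ and state cell, initially $H-h+1$. We write $V_h(x)$ for the value of the cell containing $x$, and set $V_{H+1}=0$. A visit produces the *target* $y=r+V_{h+1}(x')$.

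> **Algorithm 1: Robust V-learning** (inputs $\epsilon,C$)
>
> 1. Partition $\mathcal X$ into $N=N(\epsilon)$ cells. Keep one action from each of $K=K(\epsilon)$ action cells.
> 2. For each step and state cell, divide the visits into stages of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$.
> 3. In each stage, choose actions by a fresh copy of EXP3.P with gains $y/H$.
> 4. After a stage of length $n$ with mean target $\bar y$, set
> $$v=\min\Big\{H-h+1,\ \bar y+2\epsilon+\frac{C+\beta(n)}n\Big\},\qquad \beta(n)=7H\sqrt{nK\iota}.$$

Deterministic systems on cubes admit a faster rate. To reach it, we refine state cells adaptively and let a very low target count against a large region of actions. A *level-$l$ cube* is a dyadic cube of side $\epsilon_l$.

> **Algorithm 2: Robust Threshold Descent** (inputs $\epsilon=\epsilon_L,C$)
>
> Each step starts with the single cell $\mathcal X$. A level-$l$ cell works in *sweeps*. A sweep starts with no strikes and with the centers of all level-$l$ action cubes alive. On each visit:
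>
> 1. Play a uniformly random living action $a$ and observe $y$.
> 2. For every $0\le i\le l$ with $v-y>4\epsilon_i$, give a strike to the level-$i$ action cube $b$ containing $a$.
> 3. Delete all actions in $b$ if its strikes exceed $\iota+2\bar p(b)C/\epsilon_i$. Here $\bar p(b)$ is the largest probability with which $b$ has been sampled in this sweep.
> 4. If no action is alive, decrease $v$ by $\epsilon_l$ and start a new sweep.
> 5. Otherwise, if $l<L$ and the sweep has had $\lceil R_l/\epsilon_l\rceil$ visits, where $R_l=\epsilon_l^{1-d_a}+C$, split the cell. Its children inherit $v$.

**Theorem 4.1.** *Let $F(\epsilon)=N(\epsilon)K(\epsilon)/\epsilon$ for Algorithm 1. For Algorithm 2 on a deterministic system, let $F(\epsilon)=\epsilon^{1-d}$ and $N(\epsilon)=\epsilon^{-d_x}$. With probability at least $1-\delta$, for every $t\le T$ at which a state-aware adversary has spent at most $C$,*
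$$Regret_t\lesssim \epsilon t+F(\epsilon)+N(\epsilon)C.$$

Optimizing $\epsilon$ gives the rates in Table 1. They are minimax optimal for this adversary.

**Theorem 4.2.** *On cubes with $d_x\ge2$, there is $H_0=O(1+d_x/d_a)$ such that the following holds for $H\ge H_0$ and $C\le T$. For every algorithm, some system and some state-aware adversary with budget $C$ force expected regret*
$$\Omega\Big(T^{\frac{d+1}{d+2}}+C^{\frac1{d_x+1}}T^{\frac{d_x}{d_x+1}}\Big).$$
*Among deterministic systems, the same holds with first term $T^{\frac{d-1}d}$.*

## 5 Robust Lipschitz RL against Weak Adversaries

### 5.1 Algorithm for Unknown Budgets

We run a base algorithm at several resolutions and choose among them at random. Coarse layers tolerate more corruption, so they can be used to audit the fine ones. Write $F_l=F(\epsilon_l)$ and $N_l=N(\epsilon_l)$. The constant $\Gamma\lesssim1$ is specified in Appendix A.2.

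> **Algorithm 3: Multi-resolution Selection**
>
> Let $k$ be the largest index with $F_k\le\epsilon_kT$. Repeat the following phase.
>
> 1. Put $\alpha_l=2^{l-k-1}$ for $0\le l<k$, and give the remaining probability to $\alpha_k$.
> 2. For each $l\le k$, start a fresh base algorithm with resolution $\epsilon_l$ and budget $2\alpha_l\epsilon_lT/N_l+2H\iota$.
> 3. In each episode, draw $l\sim\alpha$ and run layer $l$. Let $\hat R_l$ be its total reward in this phase, divided by $\alpha_l$.
> 4. If $\hat R_{l'}<\hat R_l-5\Gamma\epsilon_lT$ for some $l<l'\le k$, decrease $k$ by one and start a new phase.

**Theorem 5.1.** *Against any weak adversary, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$Regret_T\lesssim\min_{l\ge0}\{\epsilon_lT+F_l+N_lC\}.$$
*In particular, it attains all three of our bounds in Table 1 without knowing $C$.*

### 5.2 Lower Bounds

The state-aware adversary is effective because it pays only while the agent is in one particular cell. The weak adversary pays wherever the agent goes, so one might expect its effect to be $O(C)$. Our main theorem shows otherwise.

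**Theorem 5.2.** *On cubes with $d_x\ge2$, there is $H_0=O(1+d_x/d_a)$ such that the following holds for $H\ge H_0$ and $T^{(d_a-1)/d}\le C\le T$. For every algorithm, even one that knows $C$, there are a deterministic system and a weak adversary with budget $C$ such that*
$$\mathbb E\,Regret_T=\Omega\Big(T\,(C/T^2)^{\frac1{d+d_x+1}}\Big).$$

*Proof sketch.* One secret pair among $SA$ leads to valuable states. An agent that has not identified it plays it only about $n=T/(SA)$ times. So $n$ valuable states per step are enough to make all its visits look like independent uniform draws.

The agent could still recognize those states when it reaches them by other routes. The adversary prevents this. Using arbitrarily small displacements, it steers all other routes to the same random states within an episode. It then knows in advance when such a visit can occur, whatever policy is played. It has to falsify rewards in only an $O(n/S)$ fraction of the episodes. The full proof is in Appendix A.4.

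Define the *tolerance exponent* as the supremum of those $\gamma$ for which some algorithm keeps the optimal uncorrupted rate, up to a factor $T^{o(1)}$, against budget $C=T^\gamma$. Comparing exponents in Theorems 4.1, 4.2, 5.1 and 5.2 gives the following.

**Corollary 5.3.** *On cubes with $d_x\ge2$ and $H\ge H_0$:*

1. *For deterministic systems, the tolerance exponent is exactly $\frac{d_a-1}{d}$ for both the weak and the state-aware adversary.*
2. *For stochastic systems, it is $\frac{d_a+1}{d+2}$ for the state-aware adversary and lies in $\big[\frac{d_a+1}{d+2},\frac{d_a+3}{d+2}\big]$ for the weak one.*

For a stochastic Lipschitz bandit of the same total dimension, the weak tolerance exponent is $\frac{d+1}{d+2}$. As $d_x$ grows, that exponent tends to one, while the exponents above tend to zero.

A variant of the attack needs neither small displacements nor any observation of the agent.

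**Theorem 5.4.** *Let $S,A\ge2$ and $T\ge SA$. Put*
$$n=\lceil10T/(SA)\rceil,\qquad k=\lceil\log_A(10n)\rceil,\qquad m=20kn^2.$$
*Suppose $m\le S/2$ and $H\ge\lceil\log_AS\rceil+k+1$. For every algorithm there are a finite problem with $S$ states and $A$ actions, and an oblivious adversary that alters at most*
$$10kmT/S=O\Big(k^2A\big(\tfrac{T}{SA}\big)^3\Big)$$
*episodes, such that $\mathbb E\,Regret_T\ge T/4$.*

**Corollary 5.5.** *Let $H\ge2\lceil\log_AS\rceil+1$. Suppose that, for all $T$ and $C$, an algorithm guarantees*
$$\mathbb E\,Regret_T\le G\sqrt{SAT}+B+\lambda C$$
*against oblivious weak adversaries, where $G\ge1$ and $B\ge0$. Put $\Lambda=G^2+B/(SA)$. There is a universal $c>0$ such that $H\Lambda^2\le cS$ implies $\lambda\ge cS/(H^3\Lambda^2)$.*

*Proof.* Take $T=\lceil256\Lambda SA\rceil$, so that $G\sqrt{SAT}+B\le T/8$. Then $n=O(\Lambda)$, $k\le\lceil\log_AS\rceil$ and $m\le S/2$. Theorem 5.4 applies with $C=2H\cdot10kmT/S=O(H^3\Lambda^2T/S)$, and gives $\lambda C\ge T/8$. ∎

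The proof uses a single value of $T$, so it also covers bounds with logarithmic factors in $T$. Hence the factor $S$ in $\tilde O(\sqrt{SAT}+SC)$ is optimal. Reducing it to $S^{1-\eta}$ while keeping the leading term requires a burn-in term $B=\tilde\Omega(S^{1+\eta/2}A)$.

## 6 Conclusion

Randomizing the action removes the action space from the cost of corruption. Randomizing the whole policy cannot do the same for the state space if the optimal uncorrupted rate is to be kept. It does, however, allow the agent to adapt to an unknown budget.

**Limitations.** For the weak adversary, our lower bounds match the upper bounds only where corruption begins to dominate: at $T=\tilde\Theta(SA)$ in finite problems, and at the tolerance threshold in deterministic systems. We do not determine the minimax regret for larger $T$ or $C$. The stochastic threshold retains a gap of $T^{2/(d+2)}$. The hard instances have Lipschitz $Q^*$ but discontinuous transitions, so smoother dynamics may be more robust. Our bounds use covering numbers rather than the zooming dimension, and the analysis of Algorithm 2 loses a logarithmic factor at each of the $H$ steps.

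## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 1967.
3. S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
4. T. Cao, A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. NeurIPS 2020.
5. J. Ville. *Étude critique de la notion de collectif.* 1939.
6. Y. Chen, S. Du, K. Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. ICML 2021.
7. D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
8. O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.
9. A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT 2019.
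10. C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv, 2021.
11. T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
12. Y. Kang, C.-J. Hsieh, T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543.
13. H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS 2024.
14. T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC 2018.
15. T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT 2021.
16. W. Mao, L. Yang, K. Zhang, T. Başar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. ICML 2022.
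17. S. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *POMACS*, 2019.
18. Z. Song, W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv, 2019.
19. C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.
20. T. Wu, Y. Yang, S. Du, L. Wang. On reinforcement learning with adversarial corruption and its application to block MDP. ICML 2021.
21. L. Yang, C. Ni, M. Wang. Learning to control in metric space with optimal regret. Allerton 2019.
22. C. Ye, J. He, Q. Gu, T. Zhang. Towards robust model-based reinforcement learning against adversarial corruption. ICML 2024.
23. Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT 2024.
24. Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

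## A Appendix

### A.1 Analysis of Theorem 4.1

#### A.1.1 Useful Facts

Besides the inequalities of Azuma and Freedman [2, 7], we use two standard facts.

**(F1)** Let $X_i\in[0,b]$ be adapted. With probability at least $1-e^{-\iota}$, for all $n$,
$$\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_{i-1}X_i+b\iota.$$
This follows from $e^u\le1+2u$ on $[0,1]$ and Ville's inequality [5].

**(F2)** [3, Theorem 3.2] Over $n$ rounds with $K$ arms and adaptively chosen gains in $[0,1]$, EXP3.P has regret at most $5.15\sqrt{nK\ln(K/\delta')}$ with probability at least $1-\delta'$. The same bound holds for any fixed prefix, by setting later gains to zero.

All union bounds below are over polynomially many events in $H,T,K$, and are absorbed by $\iota$.

For a visit at step $h$, put $e=V_{h+1}(x')-V^*_{h+1}(x')$ and $\xi=r+V^*_{h+1}(x')-Q_h^*(x,a)$. Then
$$y=Q_h^*(x,a)+e+\xi,\qquad |\mathbb E[\xi\mid\text{past},x,a]|\le c_{t,h}(x,a). \tag{1}$$
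The inequality holds because $r+V^*_{h+1}(x')$ is 1-Lipschitz. In a deterministic system we also have $|\xi|\le2$ and $\mathbb E[|\xi|\mid\text{past},x,a]\le c_{t,h}(x,a)$.

Let $E_h$ be the sum of $V_h-V_h^*$ over the step-$h$ visits of the first $t$ episodes. The sum of $e$ over those visits is $E_{h+1}$, and $E_{H+1}=0$. For a cell $B$, let $v^*$ be the maximum of $Q_h^*$ on $\overline B\times\mathcal A$, attained with an action $a^*$. *Optimism* means that $v\ge v^*$ in every cell. Finally, put $M=\epsilon t+F(\epsilon)+N(\epsilon)C$.

#### A.1.2 Proof for Algorithm 1

Consider a prefix of length $n'$ of a stage of length $n$, and assume optimism has held so far. At each visit, draw a potential outcome for every kept action before the agent chooses.

The kept action nearest to $a^*$ has expected target at least $v^*-2\epsilon-\sup_ac_{t,h}(x,a)$. So (F2) and Azuma's inequality give
$$\sum y\ge n'(v^*-2\epsilon)-C-\beta(n). \tag{2}$$
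Taking $n'=n$ shows that the update preserves optimism. By (1) and Azuma's inequality,
$$\sum y\le n'v^*-\sum\Delta_h+\sum e+C+\beta(n). \tag{3}$$

Together, (2) and (3) give
$$\sum\Delta_h\le\sum e+2\epsilon n'+2C+2\beta(n). \tag{4}$$
By (3), the value used in the next stage satisfies, for all $x\in B$,
$$v-V_h^*(x)\le\frac1n\Big(\sum e+2C+2\beta(n)\Big)+3\epsilon. \tag{5}$$

Each cell starts $O(H\ln(2T))$ stages. Their total length is at most $H$ plus twice the number of visits to the cell. By Cauchy–Schwarz, the sum of $C+\beta(n)$ over all stages at step $h$ is
$$\lesssim NC+\sqrt{NK(N+t)}\lesssim M.$$

First stages contribute at most $H^2N$ to $E_h$. Every other stage is at most $1+1/H$ times as long as its predecessor. Since $e\ge0$, inequality (5) yields
$$E_h\le(1+1/H)E_{h+1}+\tilde O(M).$$
Thus $E_h\lesssim M$ for all $h$. Summing (4) over all stages and steps proves the claim. ∎

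#### A.1.3 Proof for Algorithm 2

*Optimism.* Assume optimism has held so far, and consider a sweep at level $l$ with $v^*\ge v-\epsilon_l$. Let $b_0\supset\dots\supset b_l$ be the action cubes containing $a^*$. For $x\in B$ and $a\in b_i$,
$$Q_h^*(x,a)\ge v^*-\epsilon_l-\epsilon_i\ge v-3\epsilon_i.$$
A strike on $b_i$ therefore requires $|\xi|>\epsilon_i$. By Markov's inequality, the conditional probabilities of $\{a\in b_i,\ |\xi|>\epsilon_i\}$ sum to at most $\bar p(b_i)C/\epsilon_i$ at every time in the sweep.

By (F1), no $b_i$ exceeds its limit, so the center of $b_l$ stays alive. Hence $v$ is decreased only if $v^*<v-\epsilon_l$, and optimism persists.

*One sweep.* Call $(v-y)_+$ the *shortfall* of a visit. Without a strike it is at most $4\epsilon_l$. Otherwise it is at most $\max(8,H)\epsilon_i$, where $i$ is the coarsest level struck.

List the actions in reverse order of deletion, with survivors first. The $j$-th is never sampled with probability above $1/j$. Hence $\sum_b\bar p(b)\lesssim1$ over the cubes of any one level. Level $i$ thus receives $\lesssim\epsilon_i^{-d_a}+C/\epsilon_i$ strikes. Since $d_a\ge1$, a sweep with $n$ visits has total shortfall
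$$\lesssim n\epsilon_l+R_l. \tag{6}$$
For $l<L$, the splitting rule makes this $\lesssim R_l$.

*The number of sweeps.* Suppose a level-$l$ cell $B$ splits. Let $E_B$ be the sum of $e+|\xi|$ over its last sweep, which has $n=\lceil R_l/\epsilon_l\rceil$ visits. By (1) and (6),
$$n\,(v-\inf_BV_h^*)\lesssim R_l+E_B.$$
Every completed sweep of a child lowers its value by $\epsilon_l/2$, and optimism keeps that value at least $\inf_BV_h^*$. So each child starts $\lesssim1+E_B/R_l$ sweeps.

Since $R_{l+1}\le2^{d_a}R_l$, the children of $B$ have total shortfall $\lesssim R_l+E_B$, apart from the terms $n\epsilon_L$ at the last level. The initial cell starts at most $H+1$ sweeps.

*Summation.* The last sweeps of distinct cells use disjoint visits, and (F1) gives $\sum|\xi|\lesssim C+1$. The total shortfall at step $h$ is therefore
$$\lesssim\sum_{l\le L}\epsilon_l^{-d_x}R_l+\epsilon t+E_{h+1}\lesssim M+E_{h+1}.$$
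By (1), $(v-V_h^*(x))+\Delta_h(x,a)=(v-y)+e+\xi$. Hence $E_h+\sum\Delta_h\lesssim M+E_{h+1}$. Backward induction on $h$ finishes the proof. ∎

### A.2 Analysis of Theorem 5.1

The regret is at most $HT$, so assume $C\le T$. Both $F_l$ and $N_l$ are nondecreasing, $F_0=N_0=1$, and $F_l\ge\max(N_l,1/\epsilon_l)$.

Let $l^*$ be the largest $l$ with $F_l\le\epsilon_lT$ and $N_lC\le\epsilon_lT$. Every $l\le l^*$ satisfies both conditions. Every $l>l^*$ has $F_l+N_lC>\epsilon_{l^*}T/2$. So it suffices to prove $Regret_T\lesssim\epsilon_{l^*}T$.

Fix a phase with index $k$, and let $G_l$ be the regret of layer $l$ so far in this phase. We have $\epsilon_k/2\le\alpha_l\epsilon_l\le\epsilon_k$. Also $\epsilon_k^2T\ge1$, which gives $1/\alpha_l\le2\epsilon_l^2T$.

The adversary commits before the layer is drawn. By (F1), layer $l$ runs for at most $2\alpha_lT+\iota$ episodes and receives corruption at most $2\alpha_lC+2H\iota$. For $l\le\min(k,l^*)$ this is within its budget. Theorem 4.1 then gives $G_l\lesssim\epsilon_kT$, so
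$$G_l/\alpha_l\le\Gamma\epsilon_lT\qquad\text{for } l\le\min(k,l^*). \tag{7}$$

In any episode, total reward plus regret equals $V_1^*(x_1)+\sum_h\xi$. By (1) and Freedman's inequality, after $s$ episodes of the phase, every $l\le k$ satisfies
$$\big|\hat R_l+G_l/\alpha_l-sV_1^*(x_1)\big|\le C+O(H)\Big(\sqrt{T\iota/\alpha_l}+\iota/\alpha_l\Big)\le C+\Gamma\epsilon_lT. \tag{8}$$
We choose $\Gamma\ge1$ large enough for (7) and (8). This choice does not depend on $C$. Note that $C\le\epsilon_{l^*}T$.

*Case $k\le l^*$.* For $l<l'\le k$, (7) and (8) give $\hat R_l-\hat R_{l'}\le5\Gamma\epsilon_lT$. The test never fires, so $k$ never falls below $l^*$. When $k=l^*$, (7) bounds the regret of the phase by $\tilde O(\epsilon_{l^*}T)$.

*Case $k>l^*$.* Layers $l\le l^*$ are controlled by (7). For $l'>l^*$, the test against $l^*$ does not fire before the last episode of the phase. Until then, (8) gives
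$$G_{l'}/\alpha_{l'}\le G_{l^*}/\alpha_{l^*}+9\Gamma\epsilon_{l^*}T\le10\Gamma\epsilon_{l^*}T.$$
The last episode adds at most $H$.

There are $O(\ln(2T))$ layers and phases, which proves the theorem. ∎

### A.3 A Common Construction and Analysis of Theorem 4.2

**The gate.** Index states by $s\in\mathbb Z_S$ and actions by $\bar a\in\{0,\dots,A-1\}$. Starting from $s=0$, apply
$$s\mapsto As+\bar a \bmod S$$
for $j=\lceil\log_AS\rceil$ steps. Every index is then reachable. The pair played at the next step is called the *gate*, and one of the $SA$ gates, $g$, is secret.

At the gate step, only $g$ is *high*. At earlier steps, a pair is high if $g$ can still be played after it. An index is high if it belongs to a high pair. Some instances will have further high pairs after the gate.

**Embedding in cubes.** For small $\epsilon$, choose $4\epsilon$-separated points $p_s\in[0,\frac12]^{d_x}$ and a $4\epsilon$-separated action grid, with $S\asymp\epsilon^{-d_x}$ and $A\asymp\epsilon^{-d_a}$. Fix $0<\gamma\le\epsilon$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, put $I_s=p_s+[0,\gamma]\mathbf e_2$, and start at $x_1=p_0$.

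Given $(x,a)$, let $I_s$ and $\bar a$ be the nearest segment and grid action. Define
$$\rho=\min\{\epsilon,\ D(x,I_s)+D(a,\bar a)\},\qquad Q_h(x,a)=\tfrac{H-h+1}2+(\epsilon-\rho)\mathbf 1\{(s,\bar a)\text{ high}\}.$$
The last term is the maximum over high pairs of $(\epsilon-D(x,I_s)-D(a,\bar a))_+$. Hence $Q_h$ is 1-Lipschitz.

Take any rule that selects a next index $s'$ and a *tag* $\tau'\in[0,\gamma]$. Define the next state and reward by
$$x'=p_{s'}+\rho\,\mathbf e_1+\tau'\mathbf e_2,\qquad r=\tfrac12+(\epsilon-\rho)\big(\mathbf 1\{(s,\bar a)\text{ high}\}-\mathbf 1\{s'\text{ high}\}\big). \tag{9}$$
No index is high at step $H+1$. Then $Q_h(x,a)=r+\max_{a'}Q_{h+1}(x',a')$, so $Q^*=Q$ whatever rule is used.

The offsets $\rho$ depend only on the agent's own actions. Before the gate step, every reward is $\frac12$. An episode that misses $g$ has regret at least $\epsilon$, because its gaps up to the gate telescope to $\epsilon$.

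**Proof of Theorem 4.2.** Let nothing be high after the gate, use constant tags, and draw $g$ uniformly. Only the gate reward depends on $g$.

- *Deterministic, no corruption.* Take $\epsilon\asymp T^{-1/d}$ with $SA\ge10T$. The agent never plays $g$ with probability at least $0.9$.
- *Stochastic, no corruption.* Make the gate reward Bernoulli with mean (9). This is an $SA$-armed bandit with gap $\epsilon$, in which off-grid actions only reduce the signal. The standard lower bound [1] gives regret $\Omega(\epsilon T)$ when $T\epsilon^2\le cSA$ for a small universal $c$. Take $\epsilon\asymp T^{-1/(d+2)}$.
- *State-aware corruption.* At the gate step, when the state has the index of $g$, the adversary sets the reward to $\frac12$. This costs at most $\epsilon$. Under constant rewards, that index is visited at most $10T/S$ times with probability at least $0.9$. So the budget suffices when $10\epsilon T/S\le C$, which allows $\epsilon\asymp(C/T)^{1/(d_x+1)}$.

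In each case the expected regret is $\Omega(\epsilon T)$. ∎

### A.4 Analysis of Theorem 5.2

**Parameters.** Put $\epsilon=c_1(C/T^2)^{1/(d+d_x+1)}$ for a small constant $c_1$. Take $S,A$ as in A.3, and set
$$n=\lceil10T/(SA)\rceil,\qquad k=\lceil\log_A(10n)\rceil,\qquad\gamma=\min\{\epsilon,\ C/(2T)\}.$$
The assumption $C\ge T^{(d_a-1)/d}$ is equivalent to $T(\epsilon/c_1)^d\ge1$. Consequently
$$\epsilon nT/S=O\big(\epsilon^{d_x+1}T+\epsilon^{d+d_x+1}T^2\big)=O(c_1C). \tag{10}$$
The assumption $C\le T$ gives $n=O(\epsilon^{-d_x-1})$. So $j+k+2=O(1+d_x/d_a)$, which determines $H_0$.

**The system.** An episode consists of one idle step, the $j$ steps leading to the gate, the gate step, and $k$ *lock* steps. At the idle step the index stays at 0 and every grid action is high. Nothing is high after the lock.

Draw the following independently and uniformly:

- the gate $g$ and a word $w\in\{0,\dots,A-1\}^k$;
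- indices $u_{q,i}\in\mathbb Z_S$ for $q\in\mathbb Z_n$ and $1\le i\le k$;
- indices $z_{t,i}\in\mathbb Z_S$ and keys $\kappa_t\in\mathbb Z_n$, for $0\le t\le T$ and $1\le i\le k$.

Put $U_i=\{u_{q,i}:q\in\mathbb Z_n\}$. At lock step $i$, the pair $(s,\bar a)$ is high if and only if $s\in U_i$ and $\bar a=w_i$.

A tag encodes a *label* $(t,\ell)$, with $\ell\in\mathbb Z_n$, together with the list of pairs played in the current episode. There are finitely many possibilities. Encode them by distinct numbers in $[0,\gamma]$, independently of the random draws. The idle step writes the label $(0,0)$. Later steps preserve the label and extend the list.

An episode is *on track* for lock step $i$ if it has played $g,w_1,\dots,w_{i-1}$. Under label $(t,\ell)$, the index at lock step $i$ is
$$u_{\ell-\kappa_t,\,i}\ \text{ if the episode is on track},\qquad z_{t,i}\ \text{ otherwise}.$$
After the lock, the index is 0. At points without a valid tag, any rule will do. For each value of the random draws, (9) now defines a deterministic system with 1-Lipschitz $Q^*$.

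**The adversary.** Before episode $t$, let $q$ be the number of earlier plays of $g$, modulo $n$. The adversary does two things.

1. It changes the label written at the idle step to $(t,q+\kappa_t)$. This moves the next state by at most $\gamma$.
2. If $z_{t,i}\in U_i$ for some $i$, it also sets all rewards in the episode to $\frac12$. This costs at most $H\epsilon$. We call such an episode *marked*.

Both decisions are made before the episode, so the adversary is weak.

The expected number of marked episodes is at most $knT/S$. With probability at least $0.9$, there are at most ten times that many. By (10), the total cost is then at most $C/2+10Hk\epsilon nT/S\le C$, provided $c_1$ is small. In the remaining cases, the adversary stops before exceeding its budget. We analyze the unstopped adversary and subtract $0.1$ from the final probability.

**What the agent sees.** In an unmarked episode, a lock index is high exactly when the episode is on track. By (9), every reward is $\frac12$, except possibly the last lock reward when the agent plays $g$ followed by all of $w$. In a marked episode, every reward is $\frac12$.

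Stop the process when the agent plays $g$ for the $(n+1)$-th time, or plays $g$ followed by $w$. Until then:

- Each label is masked by a key that has not been used before.
- Each observed lock index is a variable $u_{q,i}$ or $z_{t,i}$ that has not been revealed before.
- Every reward is $\frac12$.

So, up to this time, the agent's view has the law of a reference process with independent uniform label values, independent uniform lock indices and constant rewards. That process does not depend on $(g,w)$. The probability of stopping within $T$ episodes is therefore at most
$$\frac{T}{SAn}+\frac{T}{SA\cdot A^k}\le0.2.$$

With probability at least $0.7$, the budget is respected and $g$ is played at most $n$ times. We may assume $T\ge2$, so that $n\le T/2$ for small $c_1$. The displacement does not change any value, so each episode that misses $g$ still has regret at least $\epsilon$.

The expected regret, averaged over the random draws, is thus at least $0.35\,\epsilon T$. Some fixed value of the draws attains this average. ∎

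### A.5 Analysis of Theorem 5.4

**The system.** Use the gate construction on the finite state set $\mathbb Z_S$, followed by $k$ lock steps. Draw $g$, a word $w$, and $m$-element sets $U_1,\dots,U_k\subset\mathbb Z_S$, independently and uniformly. At lock step $i$, the high pairs are $(s,w_i)$ with $s\in U_i$.

The transition into lock step $i$ is uniform on $U_i$ from a high pair, and uniform on the complement of $U_i$ from any other pair. A high pair at the last lock step pays 1. All other rewards are 0, and any remaining steps stay at state 0. Thus $Q^*$ is the indicator of a high pair.

**The adversary.** For every episode it tosses $k$ independent coins, each showing heads with probability $m/S$. If all are tails, it does nothing.

Otherwise, let $i$ be the position of the first heads. The adversary makes the transition into lock step $i$ uniform on $U_i$ from every pair. It makes all later lock transitions uniform on $\mathbb Z_S$, and sets all rewards to 0.

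This adversary is oblivious. By Markov's inequality, it exceeds the stated number of episodes with probability at most $0.1$. As before, we stop it in that case and analyze the unstopped version.

**Episodes that miss $g$.** While all coins so far are tails, the current pair is not high. The next state is then uniform on $U_i$ with probability $m/S$, and uniform on its complement otherwise. It is therefore uniform on $\mathbb Z_S$. After a heads it is uniform by construction. The reward is always 0.

These episodes have exactly the law of a reference process with independent uniform lock states and zero rewards. They reveal nothing about $w$ or the sets $U_i$.

**The first $n$ episodes that play $g$.** The coins take effect only after the gate is chosen, so we may draw the coins of these episodes from a separate independent sequence. Condition on that sequence, on $g$ and $w$, and on the agent's random seed.

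The observed history now determines whether the next state is drawn from $U_i$, from its complement, or from $\mathbb Z_S$. The likelihood of the history depends on $U_i$ only through the membership of at most $n$ states, namely those already seen at lock step $i$ in these episodes.

The conditional law of the next state is therefore constant on all other states. It gives mass at most $n/m$ to the states already seen, since $m\le S/2$. Its total variation distance from uniform is at most $n/m+n/S\le2n/m$.

**Coupling.** Couple the real and reference processes until the $(n+1)$-th play of $g$. There are three bad events.

- The states disagree somewhere. This has probability at most $nk\cdot2n/m=0.1$.
- The reference process plays $w$ in one of its first $n$ episodes through $g$. This is the only way the rewards can disagree, and it has probability at most $nA^{-k}\le0.1$.
- The reference process plays $g$ more than $n$ times. This has probability at most $T/(SAn)\le0.1$.

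Including the budget event, the real process plays $g$ at most $n\le T/2$ times with probability at least $0.6$. Every other episode has regret at least 1. The average regret is thus at least $0.3T$, and some fixed choice of $(g,w,U_1,\dots,U_k)$ attains it. ∎
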